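\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\dd}{\mathrm{d}^2}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
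\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Weights instead of inner calmness*\\ -- or --\\
an exact image rule and no-gap optimality conditions\\ for semidefinite representable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}\
The usual formula for the second subderivative of a marginal function, or of the indicator function of an image set, rests on Lipschitz-type behavior of the eliminated variables, such as inner calmness*. For projections of spectrahedra, this behavior can fail, and so can the formula. We prove an exact rule for all closed sets and all proper, lower semicontinuous functions which have a semidefinite representation. After a standard reduction of the representation, there is a unique matrix of weights such that deleting the terms of higher weight from its linear equations leaves a primal and dual strictly feasible system. This system represents the second subderivative, which is therefore the value function of a semidefinite program whose matrix size does not exceed that of the given representation of the epigraph. No strict complementarity, nondegeneracy, uniqueness, or calmness is assumed. The weights are rational and can be found by finitely many (at most exponentially many) facial reduction steps. As a consequence, we characterize the essential local minimizers of second order of every problem with twice continuously differentiable data and a closed, semidefinite representable constraint set by a multiplier condition. This needs neither a constraint qualification nor second-order regularity of the set.

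\section{Introduction}

Second-order optimality conditions for the problem
\begin{equation}\label{eq:P}\tag{P}
	\min\{f_0(x)\mid F(x)\in C\},
\end{equation}
where $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are twice continuously differentiable and $C\subset\R^m$ is closed, add a term for the curvature of $C$ to the Hessian of the Lagrangian. They are useful to the extent that this term can be evaluated. It vanishes for polyhedral sets, and for the positive semidefinite cone it is the well-known sigma term, see \cite{BCS99,Sh97}. Many sets of practical interest, however, are described with the help of auxiliary variables. They are images of simple sets, and their curvature has to be extracted from this description.

Benko and Mehlitz \cite{BM23} developed a calculus of second subderivatives for this purpose. Their pre-image rule delivers the lower estimate needed for sufficient conditions without any qualification. Their image rule is derived from the formula
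\begin{equation}\label{eq:unweighted}
	\dd h(\xb;x^*)(u)=\inf_{y\in\Psi(\xb),\,v}\dd\varphi((\xb,y);(x^*,0))(u,v)
\end{equation}
for a marginal function $h(x)=\inf_y\varphi(x,y)$ with solution mapping $\Psi$. Here, the lower estimate is proved under inner calmness*, a property introduced in \cite{Be21} which asks that, along subsequences, the eliminated variables can be chosen to converge at a Lipschitz rate. Polyhedral mappings have this property relative to their domain, as a consequence of the theorem of Walkup and Wets \cite{WW69}. Beyond polyhedrality, it is a real restriction. The recent treatment of image sets in \cite{BGYZZ26} works under a condition which makes the eliminated variable locally a single-valued Lipschitz function, and classical perturbation theory typically controls this variable by a second-order sufficient condition, see \cite[Chapter~4]{BS00}.

In this paper, we consider the sets and functions which are obtained from a linear matrix inequality by eliminating variables. This class is the basis of conic modeling. It contains $p$-norms and powers with rational exponents, geometric means, many functions of eigenvalues, and the cones of sums of squares, see \cite{BTN01}. Two things go wrong here. First, \eqref{eq:unweighted} fails already for a standard second-order cone model of $x_1^3/x_2$, see Example~\ref{ex:cubic}. Second, even the exact second subderivative of the indicator function of $C$ does not decide optimality. The sufficient condition from \cite[Theorem~3.3]{BGYZZ23} and \cite[Theorem~5.2]{BM23} can fail at an essential local minimizer of second order although $F$ is linear and Slater's condition holds, see Example~\ref{ex:gap}. The no-gap multiplier rules of \cite{BCS99,MMS21} require outer second-order regularity or parabolic regularity, which these sets may lack. The general results of Ioffe \cite{Io91} and Penot \cite{Pe94} avoid such assumptions, but contain limits which remain to be evaluated.

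Our main message is that \eqref{eq:unweighted} fails only because it measures all eliminated variables at the same rate $t$. The positive semidefinite cone is invariant under $X\mapsto t^{-D}Xt^{-D}$ for every symmetric matrix $D$. Such a matrix assigns a weight to each entry of $X$, and rescaling by it affects only the linear equations of the representation. In the limit $t\downarrow0$, each equation is replaced by its terms of lowest weight. We show that, once the representation has been reduced in a standard way, exactly one matrix $D$ makes the truncated system primal and dual strictly feasible, and that for this matrix, rescaling commutes with the elimination of variables (Theorem~\ref{thm:main}). The matrix $D$ is found by finitely many facial reduction steps (Theorem~\ref{thm:algorithm}). For closed sets and proper, lower semicontinuous functions with a semidefinite representation, this has the following consequences.
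\begin{itemize}
	\item If $\epi h$ has a representation with $k\times k$ matrices, then every second subderivative of $h$ is the value function of an explicit semidefinite program of matrix size at most $k$ (Theorem~\ref{thm:marginal}). This is an exact marginal function rule and image rule with no further assumption.
	\item Essential local minimizers of second order of \eqref{eq:P} are characterized by a Fritz John multiplier condition, without a constraint qualification (Theorem~\ref{thm:nogap}). For each critical direction, the condition is a linear matrix inequality.
	\item There is a chain rule whose lower estimate always holds and which is exact under metric subregularity (Theorem~\ref{thm:chain}). Parabolic regularity is not needed.
\end{itemize}
The method also bounds the denominators of the fractional exponents which appear in the sensitivity analysis of semidefinite programs (Corollary~\ref{cor:exponent}).

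Several ingredients are borrowed. Scaling a semidefinite system by an analytic center is a basic device of interior-point theory \cite{NN94}. A related rescaling of positive semidefinite factorizations \cite{BDP15} shows that the positive semidefinite rank is lower semicontinuous \cite{FGPRT15}, which already suggests that limits do not increase the size of a representation. Facial reduction is due to Borwein and Wolkowicz \cite{BW81}, and its connection with fractional rates is studied in \cite{St00,SWW21}. Initial forms with respect to weights come from commutative algebra \cite{Stu96}, valuations of spectrahedra are the subject of \cite{AGS20}, and the idea of a distinguished one-parameter group is familiar from invariant theory \cite{Ke78}. What is new, to our knowledge, is that a single constant matrix $D$ suffices, that it is unique and can be computed from the data, and the resulting second-order theory.

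We proceed as follows. Section~\ref{sec:prelim} collects facts on second subderivatives and semidefinite representations. The weight matrix is constructed in Section~\ref{sec:weights}, and the calculus rules are derived in Section~\ref{sec:calculus}. Sections~\ref{sec:constrained} and~\ref{sec:composite} contain the optimality conditions for constrained and composite problems. Section~\ref{sec:conclusions} discusses the limitations of the approach.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Our notation follows \cite{RW98}. In particular, $\delta_C$, $T_C$, and $N_C$ are the indicator function, the tangent cone, and the normal cone of a set $C$, and $K^\circ$ is the polar of a cone $K$. Limits of sets are taken in the sense of Painlev\'e and Kuratowski. For subspaces, this is convergence of the orthogonal projectors, so that the orthogonal complements converge as well.

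The space $\Sym^k$ of symmetric $k\times k$ matrices carries the inner product $\ip{X,Y}=\tr(XY)$, and $X\succeq0$ ($X\succ0$) means that $X$ is positive semidefinite (definite). The only element of $\Sym^0$ counts as positive definite. Throughout, $E$ is a Euclidean space. For a self-adjoint operator $\Omega$ and $t>0$, we set $t^\Omega:=\exp((\ln t)\Omega)$.

We need one fact about a semialgebraic function $\phi\colon(0,1]\to\R$. Either $\phi$ vanishes for all small $t$, or there is a rational number $\nu$ such that $\phi(t)/t^\nu$ has a finite nonzero limit as $t\downarrow0$, see \cite{DM96}. In particular, a bounded semialgebraic function has a limit at $0$.

\subsection{Second subderivative}

Let $h\colon\R^n\to\R\cup\{\infty\}$ be lower semicontinuous, $\xb\in\dom h$, and $x^*\in\R^n$. We set
\[
	\Delta_t^2h(\xb;x^*)(u):=\frac{h(\xb+tu)-h(\xb)-t\ip{x^*,u}}{\frac12t^2},
	\qquad
	\dd h(\xb;x^*)(u):=\liminf_{t\downarrow0,\,u'\to u}\Delta_t^2h(\xb;x^*)(u').
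\]
The epigraph of the second subderivative $\dd h(\xb;x^*)$ is the outer limit of the epigraphs of the quotients. If these epigraphs converge, $h$ is called twice epi-differentiable at $\xb$ for $x^*$. By \cite[Proposition~3.100]{BS00}, one has $\dd h(\xb;0)(u)>0$ for all $u\neq0$ if and only if $h$ satisfies the second-order growth condition at $\xb$, i.e., $h(x)\geq h(\xb)+\varepsilon\norm{x-\xb}^2$ for some $\varepsilon>0$ and all $x$ near $\xb$.

\subsection{Semidefinite lifts}

It is convenient to describe semidefinite representations in homogeneous form.

\begin{definition}\label{def:lift}
	A \emph{lift of size $k$} is a linear subspace $\cL\subset E\times\Sym^k$. Its cone is
	\[
		K(\cL):=\{e\in E\mid\exists X\succeq0\colon(e,X)\in\cL\}.
	\]
	The lift is \emph{strictly feasible} if it contains a pair $(e,X)$ with $X\succ0$. It is \emph{regular} if both $\cL$ and $\cL^\perp$ are strictly feasible. If $E=\R\times\R^m$, we say that $\cL$ \emph{represents} the set $\{z\in\R^m\mid(1,z)\in K(\cL)\}$. A function is called semidefinite representable if its epigraph is represented by a lift.
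\end{definition}

For linear mappings $\mathcal A,\mathcal B$ with values in $\Sym^k$, the set $\{z\mid\exists y\colon A_0+\mathcal Az+\mathcal By\succeq0\}$ is represented by the lift consisting of all pairs $((\sigma,z),\sigma A_0+\mathcal Az+\mathcal By)$. Additional linear equations do not count toward the size. Hence, affine images and pre-images of a set have representations of the same size as the set itself.

Separating a subspace of $\Sym^k$ from the positive definite matrices gives the familiar alternative
\begin{equation}\label{eq:alternative}
	\cL\text{ is not strictly feasible}
	\quad\Longleftrightarrow\quad
	(0,Y)\in\cL^\perp\text{ for some nonzero }Y\succeq0.
\end{equation}
Thus, $\cL^\perp$ is strictly feasible if and only if $(0,X)\in\cL$ and $X\succeq0$ imply $X=0$.

\begin{lemma}\label{lem:regular}
	Let $\cL$ be a regular lift.
	\begin{enumerate}
		\item The cone $K(\cL)$ is closed, and $K(\cL)^\circ=K(\cL^\perp)$.
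		\item If lifts $\cL_t$ converge to $\cL$ as $t\downarrow0$, then $K(\cL_t)\to K(\cL)$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Fix $(e^*,Y)\in\cL^\perp$ with $Y\succ0$. For all $(e,X)\in\cL$ with $X\succeq0$, we have
	\begin{equation}\label{eq:trace_bound}
		\lambda_{\min}(Y)\tr X\leq\ip{Y,X}=-\ip{e^*,e}\leq\norm{e^*}\norm{e}.
	\end{equation}
	Hence, $K(\cL)$ is closed. A vector $a$ belongs to $K(\cL)^\circ$ if and only if $(a,0)$ is polar to the cone $\{(e,X)\in\cL\mid X\succeq0\}$. By strict feasibility and \cite[Corollary~16.4.2]{Ro70}, the polar of this cone is $\cL^\perp-\{(0,Y')\mid Y'\succeq0\}$. This proves (a).

	Projecting $(e^*,Y)$ onto $\cL_t^\perp$ shows that a bound $\tr X\leq\kappa\norm{e}$ as in \eqref{eq:trace_bound} holds for $\cL_t$, uniformly for small $t$. Therefore, the outer limit of $K(\cL_t)$ lies in $K(\cL)$. If $(e,X)\in\cL$ and $X\succ0$, then the projection of $(e,X)$ onto $\cL_t$ has a positive definite matrix part for small $t$, so $e$ belongs to the inner limit. These points $e$ are dense in $K(\cL)$, and the inner limit is closed.
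\end{proof}

Regularity is no restriction. The following reduction is standard, compare \cite{BW81,GN11}.

\begin{lemma}\label{lem:reduction}
	For each lift $\cL$ of size $k$, there is a regular lift $\cL'$ of size at most $k$ with $K(\cL')=\cl K(\cL)$. If $\cL$ represents $C$, then $\cL'$ represents $\cl C$.
\end{lemma}
\begin{proof}
	Among the pairs $(e,X)\in\cL$ with $X\succeq0$, choose one with $X$ of maximal rank, and let the columns of $U$ be an orthonormal basis of the range of $X$. The matrix of any other such pair has its range in that of $U$. Hence, $\{(e,X')\mid(e,UX'U^\top)\in\cL\}$ is strictly feasible and has the same cone. We may thus assume that $\cL$ is strictly feasible.

	If $\cL$ is not regular, it contains a pair $(0,R)$ with $0\neq R\succeq0$. Now let the columns of $U$ be an orthonormal basis of $\ker R$, and set $\tilde\cL:=\{(e,U^\top XU)\mid(e,X)\in\cL\}$. This lift is smaller and strictly feasible, and $K(\cL)\subset K(\tilde\cL)$. If $(e,X)\in\cL$ and $U^\top XU\succ0$, then $X+sR\succ0$ for large $s$, so $e\in K(\cL)$. As these points are dense in $K(\tilde\cL)$, both cones have the same closure. After at most $k$ such steps, the lift is regular, and its cone is closed by Lemma~\ref{lem:regular}. The last claim follows by dividing approximating elements of $K(\cL)$ by their first coordinate.
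\end{proof}

The same division shows that, for cones in $\R\times\R^m$,
\begin{equation}\label{eq:slices}
	K_t\to K_0\quad\Longrightarrow\quad\{z\mid(1,z)\in K_t\}\to\{z\mid(1,z)\in K_0\}.
\end{equation}
Two operations preserve regularity, as one sees from \eqref{eq:alternative}. First, for a surjective linear mapping $T\colon E'\to E$, the pull-back
\[
	T^{-1}\cL:=\{(e',X)\mid(Te',X)\in\cL\}
\]
of a regular lift is regular, and its cone is $T^{-1}K(\cL)$. Second, appending a diagonal $1\times1$ block to a regular lift of size $k$ which represents $C$ yields regular lifts of size $k+1$ which represent $\R_-\times C$ and $\epi\delta_C=C\times\R_+$, respectively.

\section{Weights and initial lifts}\label{sec:weights}

\subsection{Initial lifts}

Let $\Omega$ be a self-adjoint operator on a Euclidean space. We call its eigenvalues weights. For $a\neq0$, let $\low(a)$ be the nonzero component of $a$ with the smallest weight in the eigenspace decomposition of $\Omega$. For a subspace $\cL$, we put
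\[
	\ini_\Omega\cL:=\{z\mid\ip{\low(a),z}=0\ \ \forall a\in\cL^\perp\setminus\{0\}\}.
\]
In words, each linear equation valid on $\cL$ is replaced by its terms of lowest weight. The subspace $\ini_\Omega\cL$ and its orthogonal complement are invariant under $\Omega$. They depend only on the eigenspaces of $\Omega$ and on their order, not on the values of the weights.

\begin{lemma}\label{lem:initial}
	There is a basis $a_1,\ldots,a_N$ of $\cL^\perp$ such that $\low(a_1),\ldots,\low(a_N)$ are linearly independent. For any such basis, these vectors span $(\ini_\Omega\cL)^\perp$. Moreover, as $t\downarrow0$,
	\[
		t^{-\Omega}\cL\to\ini_\Omega\cL,\qquad t^{\Omega}\cL^\perp\to(\ini_\Omega\cL)^\perp.
	\]
\end{lemma}
\begin{proof}
	Order an eigenbasis of $\Omega$ by increasing weight, and bring a basis of $\cL^\perp$ into row echelon form. The lowest parts keep the distinct pivots, so they are independent. Now take any basis with independent lowest parts. If $\low(a)$ has weight $\omega$, then $t^{-\omega}t^\Omega a\to\low(a)$. Hence, $t^\Omega\cL^\perp$ converges to the span of $\low(a_1),\ldots,\low(a_N)$, and this limit contains $\low(a)$ for every nonzero $a\in\cL^\perp$. It remains to note that $(t^\Omega\cL^\perp)^\perp=t^{-\Omega}\cL$.
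\end{proof}

\begin{definition}\label{def:initial}
	Let $\cL\subset E\times\Sym^k$ be a lift, $W$ a self-adjoint operator on $E$, and $D\in\Sym^k$. With $\Omega(e,X):=(We,DX+XD)$, we call $\cL_{W,D}:=\ini_\Omega\cL$ the \emph{initial lift} of $\cL$ for $W$ and $D$.
\end{definition}

If $D=\diag(r_1,\ldots,r_k)$, then the entry $X_{ij}$ has weight $r_i+r_j$. By Lemma~\ref{lem:initial},
\begin{equation}\label{eq:scaled_lift}
	t^{-\Omega}\cL=\{(t^{-W}e,\,t^{-D}Xt^{-D})\mid(e,X)\in\cL\}\to\cL_{W,D}.
\end{equation}
The cone of the lift on the left is $t^{-W}K(\cL)$, whatever $D$ is. In our applications, $W$ is dictated by the derivative we want to compute, while $D$ is at our disposal.

For $D\in\Sym^k$ and $r\in\R$, let $V_r(D)$ be the sum of the eigenspaces of $D$ with eigenvalue at least $r$. Equivalently, $V_r(D)=\{\xi\in\R^k\mid\norm{t^D\xi}=O(t^r)\text{ as }t\downarrow0\}$. We write $D\sqsubseteq D'$ if $V_r(D)\subset V_r(D')$ for all $r$. This is a partial order, since a symmetric matrix is determined by these subspaces. Testing with the eigenvectors of $D$ shows that
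\begin{equation}\label{eq:order}
	D\sqsubseteq D'\quad\Longleftrightarrow\quad t^{D'}t^{-D}\text{ stays bounded as }t\downarrow0.
\end{equation}

The next lemma is a weak duality statement for weights.

\begin{lemma}\label{lem:comparison}
	If $\cL_{W,D}^\perp$ and $\cL_{W,D'}$ are strictly feasible, then $D\sqsubseteq D'$.
\end{lemma}
\begin{proof}
	By Lemma~\ref{lem:initial}, there are $c>0$ and, for small $t$, pairs $(e_t,X_t)\in\cL$ and $(e^*_t,Y_t)\in\cL^\perp$ such that $t^{-W}e_t$ and $t^We_t^*$ are bounded, $X_t\succeq c\,t^{2D'}$, and $Y_t\succeq c\,t^{-2D}$. With the Frobenius norm, we obtain
	\[
		c^2\norm{t^{D'}t^{-D}}_F^2\leq\ip{X_t,Y_t}=-\ip{t^{-W}e_t,t^We_t^*}=O(1),
	\]
	and \eqref{eq:order} applies.
\end{proof}

We also need an arithmetic fact. The determinant bound in its proof is a special case of an inequality of Schinzel \cite{Sc78}.

\begin{lemma}\label{lem:denominator}
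	Let $r\in\R^p$ be the only solution of a system of equations, each of the form $r_i+r_j=r_a+r_b$ or $r_i+r_j=w$ with an integer $w$, where indices may coincide. Then $2r_1,\ldots,2r_p$ have a common denominator not larger than $2^{p-1}$.
\end{lemma}
\begin{proof}
	Select $p$ independent equations, with coefficient matrix $M$. Each row of $M$ is the sum of two vectors, each of which is a unit vector or a difference of two unit vectors. A square matrix with rows of the latter kinds has determinant $0$ or $\pm1$, because incidence matrices of directed graphs are totally unimodular. Multilinearity gives $|\det M|\leq2^p$. All row sums of $M$ are even, so $\det M$ is even. By Cramer's rule, $|\det M|/2$ is a common denominator of the numbers $2r_i$.
\end{proof}

\subsection{The weight matrix}

We can now prove the central result of the paper.

\begin{theorem}\label{thm:main}
	Let $\cL\subset E\times\Sym^k$ be a regular lift with $k\geq1$. Let $W$ be a self-adjoint operator on $E$ with rational eigenvalues, the smallest being $w_-$ and the largest $w_+$. Then there is exactly one matrix $D\in\Sym^k$ such that $\cL_{W,D}$ is regular. It has the following properties.
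	\begin{enumerate}
		\item We have $t^{-W}K(\cL)\to K(\cL_{W,D})$ as $t\downarrow0$.
		\item There is $\kappa>0$ such that all $(e,X)\in\cL$ with $X\succeq0$ satisfy
		\begin{equation}\label{eq:weighted_calmness}
			\norm{t^{-D}Xt^{-D}}\leq\kappa\norm{t^{-W}e}\qquad\forall t\in(0,1].
		\end{equation}
		\item The eigenvalues of $2D$ are rational and lie in $[w_-,w_+]$. If the eigenvalues of $W$ are integers, those of $2D$ have a common denominator not larger than $2^{k-1}$.
		\item If all matrices occurring in $\cL$ have a given block diagonal structure, then so do $D$ and all matrices occurring in $\cL_{W,D}$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	\emph{Step 1: a path of centers.} For $t>0$, consider the problem
	\[
		\min\{\tfrac12\norm{t^{-W}e}^2-\ln\det X\mid(e,X)\in\cL,\ X\succ0\}.
	\]
	It is feasible, and its objective is strictly convex. By \eqref{eq:trace_bound}, $\tr X$ is bounded by a multiple of $\norm e$ on the feasible set. Hence, $e$ and $X$ are bounded and $\det X$ is bounded away from zero on each sublevel set. So there is a unique minimizer $(e_t,X_t)$, which is characterized by
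	\begin{equation}\label{eq:center}
		(e_t,X_t)\in\cL,\qquad X_t\succ0,\qquad(-t^{-2W}e_t,X_t^{-1})\in\cL^\perp.
	\end{equation}
	Since $W$ has rational eigenvalues, $t\mapsto(e_t,X_t)$ is semialgebraic. Set $\hat e_t:=t^{-W}e_t$. The two pairs in \eqref{eq:center} are orthogonal, which means $\norm{\hat e_t}^2=k$. For any $(e,X)\in\cL$ with $X\succeq0$, \eqref{eq:center} gives $\tr(X_t^{-1/2}XX_t^{-1/2})=\ip{\hat e_t,t^{-W}e}$, and therefore
	\begin{equation}\label{eq:domination}
		X\preceq\sqrt k\,\norm{t^{-W}e}\,X_t.
	\end{equation}
	Applying this to $(e_s,X_s)$, we find, with the operator norm,
	\begin{equation}\label{eq:doubling}
		X_s\preceq k\,\norm{(s/t)^W}\,X_t\qquad\forall s,t>0.
	\end{equation}

	\emph{Step 2: definition of $D$.} For each nonzero $\xi\in\R^k$, there is a rational number $\nu(\xi)$ such that $t^{-2\nu(\xi)}\xi^\top X_t\xi$ has a finite positive limit as $t\downarrow0$. Because $\xi\mapsto(\xi^\top X_t\xi)^{1/2}$ is a norm, the sets $V_r:=\{0\}\cup\{\xi\neq0\mid\nu(\xi)\geq r\}$ are subspaces. They are nested, so $\nu$ takes finitely many values $r_1<\ldots<r_p$, where $p\leq k$. Let $D$ be the symmetric matrix which acts as multiplication by $r_i$ on the orthogonal complement of $V_{r_{i+1}}$ in $V_{r_i}$ for $i<p$, and by $r_p$ on $V_{r_p}$. Then
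	\begin{equation}\label{eq:exact_order}
		D\xi=r\xi,\ \xi\neq0\quad\Longrightarrow\quad\nu(\xi)=r.
	\end{equation}

	\emph{Step 3: $\cL_{W,D}$ is regular.} The matrices $Z_t:=t^{-D}X_tt^{-D}$ are positive definite and depend semialgebraically on $t$. By \eqref{eq:exact_order}, their diagonal entries in an eigenbasis of $D$ stay bounded as $t\downarrow0$. Thus, $Z_t$ converges to some $Z_0\succeq0$. We claim that $Z_0\succ0$. Taking $s=2t$ in \eqref{eq:doubling} and multiplying by $t^{-D}$ from both sides yields $2^DZ_{2t}2^D\preceq k\norm{2^W}Z_t$. In the limit,
	\[
		2^DZ_02^D\preceq k\norm{2^W}Z_0.
	\]
	Hence, $2^D$ maps $\ker Z_0$ into itself. If this kernel were nontrivial, it would contain an eigenvector $\xi$ of the symmetric matrix $2^D$, and so of $D$, say $D\xi=r\xi$. But \eqref{eq:exact_order} gives $\xi^\top Z_0\xi=\lim_{t\downarrow0}t^{-2r}\xi^\top X_t\xi>0$. This proves the claim.

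	The bounded semialgebraic path $\hat e_t$ has a limit $\hat e_0$. With $\Omega$ from Definition~\ref{def:initial}, \eqref{eq:center} says that $(\hat e_t,Z_t)\in t^{-\Omega}\cL$ and $(-\hat e_t,Z_t^{-1})\in t^\Omega\cL^\perp$. Lemma~\ref{lem:initial} now gives
	\[
		(\hat e_0,Z_0)\in\cL_{W,D},\qquad(-\hat e_0,Z_0^{-1})\in\cL_{W,D}^\perp,
	\]
	so $\cL_{W,D}$ is regular. If $\cL_{W,D'}$ is regular, too, Lemma~\ref{lem:comparison} yields $D\sqsubseteq D'\sqsubseteq D$, i.e., $D'=D$.

	\emph{Step 4: the remaining assertions.} Assertion (a) follows from \eqref{eq:scaled_lift} and Lemma~\ref{lem:regular}. For $t\in(0,1]$, \eqref{eq:doubling} gives
	\[
		k^{-1}t^{w_+}X_1\preceq X_t\preceq k\,t^{w_-}X_1.
	\]
	This shows $2r_i\in[w_-,w_+]$. Together with $Z_t\to Z_0$, it also shows that $Z_t$ is bounded on $(0,1]$, so (b) follows from \eqref{eq:domination}.

	Let $W$ have integer eigenvalues. The eigenvalues of $\Omega$ are those of $W$ and the sums $r_i+r_j$. Consider all equalities between two sums, or between a sum and an eigenvalue of $W$, which hold for $r=(r_1,\ldots,r_p)$. If this linear system had another solution, it would have solutions $r'\neq r$ arbitrarily close to $r$. Define $D'$ by the eigenspaces of $D$ and the eigenvalues $r'_i$. For $r'$ close to $r$, all equalities and strict inequalities between the weights persist, so the operators belonging to $D$ and $D'$ have the same eigenspaces in the same order. Then $\cL_{W,D'}=\cL_{W,D}$ is regular, contradicting uniqueness. Thus, Lemma~\ref{lem:denominator} applies and completes the proof of (c).

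	For (d), let $J$ be a diagonal matrix which equals $I$ or $-I$ on each block. The isometry $(e,X)\mapsto(e,JXJ)$ fixes $\cL$ pointwise, so by \eqref{eq:scaled_lift}, it maps $\cL_{W,D}$ onto $\cL_{W,JDJ}$. It also preserves regularity. Hence, $JDJ=D$ for all such $J$, i.e., $D$ is block diagonal. The claim on $\cL_{W,D}$ follows from \eqref{eq:scaled_lift}.
\end{proof}

We call $D$ the \emph{weight matrix} of $\cL$ for $W$, and we abbreviate
\[
	\cL_W:=\cL_{W,D}
\]
for this matrix. For a lift of size $0$, we put $\cL_W:=\ini_W\cL$, and (a) holds by Lemma~\ref{lem:initial}.

Estimate \eqref{eq:weighted_calmness} takes over the role which inner calmness* plays in \cite{BM23}: it keeps the rescaled eliminated variables bounded. In contrast to inner calmness*, it is a conclusion and not a hypothesis. Note also that a guess for $D$ is easy to certify. By uniqueness, it suffices to exhibit one strictly feasible point of $\cL_{W,D}$ and one of its orthogonal complement.

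\begin{example}\label{ex:denominator}
	The bound in Theorem~\ref{thm:main}\,(c) is sharp up to a factor of two, as a chain in the style of \cite{St00} shows. Let $k\geq3$, $E=\R^2$, and $W=\diag(0,1)$, and let $\cL$ be given by
	\[
		X_{kk}=e_1,\qquad X_{11}=e_2,\qquad X_{i+1,i+1}=X_{ik}\quad(i=1,\ldots,k-2).
	\]
	Choosing $X_{kk}$ large shows that $\cL$ is strictly feasible, while $e=0$ and $X\succeq0$ force $X=0$. For $2D=\diag(1,2^{-1},\ldots,2^{2-k},0)$, both sides of each equation have the same weight. Thus, $\cL_{W,D}=\cL$ is regular, and $D$ is the weight matrix.
\end{example}

\subsection{Computing the weight matrix}

The weight matrix can be found without taking any limit. In the setting of Theorem~\ref{thm:main}, let $W$ have integer eigenvalues, and let $\mathcal R$ be the finite set of all $r$ such that $2r\in[w_-,w_+]$ is a fraction with denominator at most $2^{k-1}$. Starting from $D_0:=\frac12w_-I$, we repeat the following steps for $j=0,1,\ldots$
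\begin{enumerate}[label=\arabic*.]
	\item Compute $\cL_{W,D_j}$ by Gaussian elimination. If it is strictly feasible, stop.
	\item Otherwise, choose a nonzero $Y\succeq0$ with $(0,Y)\in\cL_{W,D_j}^\perp$, see \eqref{eq:alternative}. Let $r$ be the smallest eigenvalue of $D_j$ whose eigenprojector $P$ satisfies $PYP\neq0$.
	\item Let $\Pi$ be the orthogonal projector onto the range of $PYP$, let $r^+$ be the successor of $r$ in $\mathcal R$, and set $D_{j+1}:=D_j+(r^+-r)\Pi$.
\end{enumerate}
The search for $Y$ is the usual subproblem of facial reduction. Classical facial reduction would discard the range of $Y$. Here, the range of $PYP$ is kept and receives a larger weight.

\begin{theorem}\label{thm:algorithm}
	The above procedure is well defined. It stops after at most $k\,4^{k-1}(w_+-w_-)$ updates, and its last iterate is the weight matrix of $\cL$ for $W$.
\end{theorem}
\begin{proof}
	Let $D$ be the weight matrix. Its eigenvalues lie in $\mathcal R$. We show by induction that $D_j$ has eigenvalues in $\mathcal R$ and satisfies $D_j\sqsubseteq D$. This is clear for $j=0$. Suppose that it holds for some $j$ at which the procedure does not stop.

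	Since $Y\succeq0$, the choice of $r$ implies that $Y$ vanishes on the eigenspaces of $D_j$ with smaller eigenvalue. Hence, $t^{-2r}t^{D_j}Yt^{D_j}\to PYP$ as $t\downarrow0$. The subspace $\cL_{W,D_j}^\perp$ is invariant under this scaling, so it contains $(0,PYP)$.

	Consider the path $(e_t,X_t)$ from the proof of Theorem~\ref{thm:main}. By \eqref{eq:order}, the matrices
	\[
		\tilde Z_t:=t^{-D_j}X_tt^{-D_j}=(t^Dt^{-D_j})^\top Z_t\,(t^Dt^{-D_j})
	\]
	stay bounded as $t\downarrow0$. Each cluster point $(\hat e_0,\tilde Z)$ of $(\hat e_t,\tilde Z_t)$ lies in $\cL_{W,D_j}$, so $\ip{PYP,\tilde Z}=0$. As both matrices are positive semidefinite, $\tilde Z$ vanishes on the range of $\Pi$. For every nonzero $\xi$ in this range, we conclude that $t^{-2r}\xi^\top X_t\xi=\xi^\top\tilde Z_t\xi\to0$, i.e., $\nu(\xi)>r$. Since $\nu(\xi)\in\mathcal R$, the successor $r^+$ exists, and $\xi\in V_{r^+}(D)$. On the orthogonal complement of the range of $\Pi$, the matrices $D_{j+1}$ and $D_j$ agree. Thus, $D_{j+1}$ has an eigenbasis in which each vector with eigenvalue $s$ belongs to $V_s(D)$. This means $D_{j+1}\sqsubseteq D$.

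	Each update moves at least one of the $k$ eigenvalues to its successor, and $\mathcal R$ has at most $1+4^{k-1}(w_+-w_-)$ elements. This gives the bound. When the procedure stops, Lemma~\ref{lem:comparison} yields $D\sqsubseteq D_j$, so $D_j=D$.
\end{proof}

\section{Calculus for second subderivatives}\label{sec:calculus}

\subsection{Marginal functions and images}

Let $h(x)=\inf_y\varphi(x,y)$ be proper and lower semicontinuous, and let $\epi\varphi$ have a representation of size $k$. Then $\epi h$ is the closure of a projection of $\epi\varphi$. By Lemma~\ref{lem:reduction}, it is represented by a regular lift of size at most $k$. Likewise, if a closed set $C$ is the affine image of a set with a representation of size $k$, then $\epi\delta_C$ is represented by a regular lift of size at most $k+1$. The next theorem is therefore both a marginal function rule and an image rule.

\begin{theorem}\label{thm:marginal}
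	Let $h\colon\R^n\to\R\cup\{\infty\}$ be a proper function whose epigraph is represented by a regular lift $\cL$. Fix $\xb\in\dom h$ and $x^*\in\R^n$. Let $\cN:=T^{-1}\cL$ for
	\[
		T(\sigma,u,\rho):=(\sigma,\ \sigma\xb+u,\ \sigma h(\xb)+\ip{x^*,u}+\rho),
	\]
	and let $W$ give the weights $0,1,2$ to $\sigma,u,\rho$. Then $h$ is twice epi-differentiable at $\xb$ for $x^*$, and
	\begin{equation}\label{eq:primal_rule}
		\dd h(\xb;x^*)(u)=\inf\{2\rho\mid((1,u,\rho),X)\in\cN_W,\ X\succeq0\}\qquad\forall u\in\R^n.
	\end{equation}
	The infimum is attained whenever it is finite. If $x^*\in\partial h(\xb)$, we also have
	\begin{equation}\label{eq:dual_rule}
		\dd h(\xb;x^*)(u)=\sup\{2\gamma+2\ip{\mu,u}\mid((\gamma,\mu,-1),Y)\in\cN_W^\perp,\ Y\succeq0\}\qquad\forall u\in\R^n.
	\end{equation}
\end{theorem}
\begin{proof}
	The mapping $T$ is bijective, so $\cN$ is regular. We have $(1,u,\rho)\in t^{-W}K(\cN)$ if and only if $h(\xb+tu)\leq h(\xb)+t\ip{x^*,u}+t^2\rho$, i.e., if and only if $\frac12\Delta_t^2h(\xb;x^*)(u)\leq\rho$. By Theorem~\ref{thm:main}\,(a) and \eqref{eq:slices}, the epigraphs of $\frac12\Delta_t^2h(\xb;x^*)$ converge to $\{(u,\rho)\mid(1,u,\rho)\in K_0\}$, where $K_0:=K(\cN_W)$. This proves twice epi-differentiability, \eqref{eq:primal_rule}, and attainment.

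	By Lemma~\ref{lem:regular}, $K_0^\circ=K(\cN_W^\perp)$, which gives $\geq$ in \eqref{eq:dual_rule}. Let $x^*\in\partial h(\xb)$. As $h$ is convex, the difference quotients are nonnegative, and they vanish at $0$. So $(1,0,\rho)\in K_0$ holds precisely for $\rho\geq0$. Consequently, each $(\gamma,\mu,-\tau)\in K_0^\circ$ satisfies $\gamma\leq0\leq\tau$, and separating $(1,0,-1)$ from $K_0$ produces such an element with $\tau>0$. If $2\rho<\dd h(\xb;x^*)(u)$, there is $(\gamma,\mu,-\tau)\in K_0^\circ$ with $\gamma+\ip{\mu,u}>\tau\rho$. After adding a small multiple of the previous element, we may assume $\tau>0$. Division by $\tau$ shows that the supremum in \eqref{eq:dual_rule} exceeds $2\rho$.
\end{proof}

One weight matrix serves all directions $u$. By Theorem~\ref{thm:main}\,(d), a representation with $2\times2$ blocks, i.e., a second-order cone representation, leads to a second-order cone program in \eqref{eq:primal_rule}. The first example below shows that the classical sigma term corresponds to the simplest weights.

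\begin{example}\label{ex:sigma}
	Let $h$ be the indicator function of the positive semidefinite cone, and let $\bar X,\bar Y\succeq0$ with $\bar X\bar Y=0$. We split $\R^k$ into the range of $\bar X$, the common kernel, and the range of $\bar Y$, with block indices $a,b,c$. At the point $\bar X$ and for $x^*=-\bar Y$, the lift $\cN$ has the matrix part $\diag(X,s)$, where $X=\sigma\bar X+U$ and $s+\ip{\bar Y,X}=\rho$. For $D=\diag(0,\frac12I,I,1)$, the initial lift reads
	\begin{gather*}
		X_{aa}=\sigma\bar X_{aa},\quad X_{ab}=0,\quad X_{ac}=U_{ac},\quad X_{bb}=U_{bb},\\
		U_{bc}=0,\quad U_{cc}=0,\quad s+\ip{\bar Y_{cc},X_{cc}}=\rho.
	\end{gather*}
	It is regular, so $D$ is the weight matrix. By a Schur complement argument, \eqref{eq:primal_rule} equals $2\ip{\bar Y_{cc},U_{ac}^\top\bar X_{aa}^{-1}U_{ac}}$ if $U_{bb}\succeq0$, $U_{bc}=0$, and $U_{cc}=0$, and it equals $\infty$ otherwise. This is the curvature term from \cite{Sh97}.
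\end{example}

\begin{example}\label{ex:cubic}
	For $x\in\R^2$ and $y\in\R^3$, let $\varphi(x,y):=y_3$ if the matrices
	\[
		\begin{pmatrix}1&y_1\\y_1&x_2\end{pmatrix},\qquad
		\begin{pmatrix}y_1&x_1\\x_1&y_2\end{pmatrix},\qquad
		\begin{pmatrix}x_1&y_2\\y_2&y_3\end{pmatrix}
	\]
	are positive semidefinite, and $\varphi(x,y):=\infty$ otherwise. The marginal function is $h(x)=x_1^3/x_2$ for $x_1,x_2>0$, it vanishes for $x_1=0\leq x_2$, and it is infinite elsewhere. By homogeneity, $\dd h(0;0)=2h$.

	The only minimizer for $x=0$ is $y=0$. If $\dd\varphi((0,0);(0,0))(u,v)<\infty$, then $v_3\leq0$, and $(u,v)$ is tangent to $\dom\varphi$. The last two matrices are linear in $(x,y)$, so they are positive semidefinite at $(u,v)$. This gives successively $v_3=0$, $v_2=0$, and $u_1=0$. At $u=(1,1)$, the left-hand side of \eqref{eq:unweighted} thus equals $2$, while the right-hand side is infinite. The reason is that the minimizer for $x=(t,t)$ is $y=(t^{1/2},t^{3/2},t^2)$.

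	The lift $\cN$ arises by writing $\sigma,u,\rho$ in place of $1,x,y_3$. It is regular, and all of its equations are homogeneous for $2D=\diag(0,1,\frac12,\frac32,1,2)$. Hence, $\cN_W=\cN$, and \eqref{eq:primal_rule} returns the correct value.
\end{example}

Since $h$ is semialgebraic, its proximal mapping is directionally differentiable. Theorem~\ref{thm:marginal} provides a formula for the derivative at every point. This includes projections onto closed, semidefinite representable sets.

\begin{corollary}\label{cor:prox}
	In the setting of Theorem~\ref{thm:marginal}, let $\xb=\prox_h(z)$ and $x^*=z-\xb$ for some $z\in\R^n$. For each $d\in\R^n$, the directional derivative $\prox_h'(z;d)$ is the unique $u$-component of the solutions of
	\[
		\min\{\rho+\tfrac12\norm{u-d}^2\mid((1,u,\rho),X)\in\cN_W,\ X\succeq0\}.
	\]
\end{corollary}
\begin{proof}
	The vector $(\prox_h(z+td)-\xb)/t$ has norm at most $\norm d$ and minimizes $\frac12\Delta_t^2h(\xb;x^*)+\frac12\norm{\cdot-d}^2$. These functions epi-converge to the proper, strongly convex function $\frac12\dd h(\xb;x^*)+\frac12\norm{\cdot-d}^2$. By \cite[Theorem~7.31]{RW98}, each cluster point of their minimizers is the minimizer of the limit.
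\end{proof}

\subsection{Compositions}

Let $g\colon\R^m\to\R\cup\{\infty\}$ be a proper function whose epigraph is represented by a regular lift $\cL$, and let $F\colon\R^n\to\R^m$ be twice continuously differentiable. Fix $\xb$ with $F(\xb)\in\dom g$ and $x^*\in\R^n$. We set $\cN:=T^{-1}\cL$ for the surjective mapping
\[
	T(\sigma,u,w,\rho):=(\sigma,\ \sigma F(\xb)+\nabla F(\xb)u+w,\ \sigma g(F(\xb))+\ip{x^*,u}+\rho),
\]
let $W$ give the weights $0,1,2,2$ to $\sigma,u,w,\rho$, and define
\begin{equation}\label{eq:theta}
	\vartheta(u):=\inf\{2\rho\mid((1,u,\tfrac12\nabla^2F(\xb)(u,u),\rho),X)\in\cN_W,\ X\succeq0\}.
\end{equation}

\begin{theorem}\label{thm:chain}
	In the above setting, $\dd(g\circ F)(\xb;x^*)(u)\geq\vartheta(u)$ holds for all $u\in\R^n$. If there is $\kappa>0$ such that
	\begin{equation}\label{eq:subregularity}
		\dist((x,a),\epi(g\circ F))\leq\kappa\dist((F(x),a),\epi g)
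	\end{equation}
	for all $(x,a)$ near $(\xb,g(F(\xb)))$, then equality holds, and $g\circ F$ is twice epi-differentiable at $\xb$ for $x^*$.
\end{theorem}
\begin{proof}
	Put $K_t:=t^{-W}K(\cN)$, so that $K_t\to K_0:=K(\cN_W)$. We have $(1,u,w,\rho)\in K_t$ if and only if
	\begin{equation}\label{eq:chain_membership}
		g(F(\xb)+t\nabla F(\xb)u+t^2w)\leq g(F(\xb))+t\ip{x^*,u}+t^2\rho.
	\end{equation}
	Fix $u$, and set $w:=\frac12\nabla^2F(\xb)(u,u)$. If $2\rho>\dd(g\circ F)(\xb;x^*)(u)$, there are $t_j\downarrow0$ and $u_j\to u$ with $(1,u_j,w_j,\rho)\in K_{t_j}$, where
	\[
		w_j:=t_j^{-2}\big(F(\xb+t_ju_j)-F(\xb)-t_j\nabla F(\xb)u_j\big)\to w.
	\]
	Hence, $(1,u,w,\rho)\in K_0$, which proves the lower estimate.

	Conversely, let $(1,u,w,\rho)\in K_0$, and let $t_j\downarrow0$ be arbitrary. By \eqref{eq:slices}, this point is the limit of points $(1,u_j,w_j,\rho_j)\in K_{t_j}$. Set $x_j:=\xb+t_ju_j$ and $a_j:=g(F(\xb))+t_j\ip{x^*,u_j}+t_j^2\rho_j$. Taylor's formula and \eqref{eq:chain_membership} give $\dist((F(x_j),a_j),\epi g)=o(t_j^2)$. By \eqref{eq:subregularity}, there are $(x_j',a_j')\in\epi(g\circ F)$ at distance $o(t_j^2)$ from $(x_j,a_j)$. Then $u_j':=(x_j'-\xb)/t_j=u_j+o(t_j)$, and
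	\[
		\Delta_{t_j}^2(g\circ F)(\xb;x^*)(u_j')\leq2\rho_j+o(1)\to2\rho.
	\]
	Thus, the upper epi-limit of the difference quotients is at most $\vartheta$.
\end{proof}

Condition \eqref{eq:subregularity} holds if $N_{\dom g}(F(\xb))\cap\ker\nabla F(\xb)^\top=\{0\}$, see \cite[Example~9.44]{RW98}, and in particular if $g$ is finite near $F(\xb)$. The lower estimate is at least as sharp as the one in \cite[Corollary~4.3]{BM23}. Indeed, if $\nabla F(\xb)^\top y^*=x^*$, then \eqref{eq:chain_membership} says that $\Delta_t^2g(F(\xb);y^*)(\nabla F(\xb)u+tw)+2\ip{y^*,w}\leq2\rho$. Passing to the limit gives
\[
	\vartheta(u)\geq\ip{y^*,\nabla^2F(\xb)(u,u)}+\dd g(F(\xb);y^*)(\nabla F(\xb)u).
\]

\subsection{Other calculus rules}

Other choices of $T$ and $W$ give other variational objects. Recall that the second-order tangent set $T_C^2(\bar z,v)$ is the outer limit of $2t^{-2}(C-\bar z-tv)$ as $t\downarrow0$.

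\begin{corollary}\label{cor:tangent}
	Let $C\subset\R^m$ be represented by a regular lift $\cL$, and let $\bar z\in C$ and $v\in\R^m$. Let $\cN:=T^{-1}\cL$ for $T(\sigma,\tau,w):=(\sigma,\sigma\bar z+\tau v+\frac12w)$, and let $W$ give the weights $0,1,2$ to $\sigma,\tau,w$. Then
	\[
		T_C^2(\bar z,v)=\{w\mid(1,1,w)\in K(\cN_W)\}.
	\]
\end{corollary}
\begin{proof}
	By Theorem~\ref{thm:main}\,(a) and \eqref{eq:slices}, $(1,1,w)\in K(\cN_W)$ holds if and only if there are $t_j\downarrow0$, $\tau_j\to1$, and $w_j\to w$ with $\bar z+t_j\tau_jv+\frac12t_j^2w_j\in C$. It remains to replace $t_j$ by $t_j\tau_j$ and $w_j$ by $w_j/\tau_j^2$.
\end{proof}

Value functions of semidefinite programs often grow at a fractional rate. The uniqueness of the weight matrix restricts the possible rates.

\begin{corollary}\label{cor:exponent}
	Let $h$ be proper and lower semicontinuous, and let $\epi h$ have a representation of size $k$. Suppose that, for some $\xb\in\dom h$, $u\in\R^n$, $\tau\in\R$, $c\in\R\setminus\{0\}$, and $\beta>0$,
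	\[
		h(\xb+tu)=h(\xb)+\tau t+c\,t^\beta+o(t^\beta)\qquad\text{as }t\downarrow0.
	\]
	Then $\beta$ is a fraction with denominator at most $2^k$.
\end{corollary}
\begin{proof}
	The number $\beta$ is rational because $h$ is semialgebraic, and we may assume that it is not an integer. The epigraph of $s\mapsto h(\xb+su)-h(\xb)-\tau s$ is closed and not affine, so it is represented by a regular lift $\cL$ with size between $1$ and $k$. For $b>0$, let $W_b:=\diag(0,1,b)$, and let $I_b$ be the set of all $\rho$ such that $(1,1,\rho)$ lies in the outer limit of $t^{-W_b}K(\cL)$. Then $I_\beta=[c,\infty)$, whereas $I_b$ is one of the sets $[0,\infty)$, $\varnothing$, $\R$ if $b\neq\beta$.

	Let $r_1,\ldots,r_p$ be the distinct eigenvalues of the weight matrix $D$ of $\cL$ for $W_\beta$, and put $r_{p+1}:=\beta/2$. Consider all equalities between the numbers $0$, $1$, $2r_{p+1}$, and $r_i+r_j$ with $i,j\leq p$ as a linear system for $r\in\R^{p+1}$. As in the proof of Theorem~\ref{thm:main}\,(c), a solution $r'$ close to $r$ defines $b:=2r'_{p+1}$ and $D'$ with $\cL_{W_b,D'}=\cL_{W_\beta,D}$. By \eqref{eq:scaled_lift} and Lemma~\ref{lem:regular}, $I_b=I_\beta$. Thus, $b=\beta$, and uniqueness of the weight matrix gives $r'=r$. So $r$ is the only solution, and Lemma~\ref{lem:denominator} yields the bound $2^p\leq2^k$.
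\end{proof}

In particular, if $a/b\in(1,2)$ is in lowest terms, every semidefinite representation of $t\mapsto t^{a/b}$ on $\R_+$ has size at least $\log_2b$. Representations of size $O(\log b)$ are known, see \cite{FS17}, so they are optimal up to a constant factor. The general lower bound in \cite{FSE18} is the square root of the logarithm of an algebraic degree.

\section{No-gap second-order conditions in constrained optimization}\label{sec:constrained}

We return to \eqref{eq:P} and assume that the closed set $C$ is semidefinite representable. A feasible point $\xb$ is an \emph{essential local minimizer of second order} \cite{Pe98} if there is $\varepsilon>0$ such that
\[
	\max\{f_0(x)-f_0(\xb),\dist(F(x),C)\}\geq\varepsilon\norm{x-\xb}^2
\]
for all $x$ near $\xb$. This implies quadratic growth of $f_0$ on the feasible set, and the two properties are equivalent under metric subregularity of the constraints, see \cite[Lemma~3.5]{BGYZZ23}. We use the Lagrangian $L^\alpha(x,\lambda):=\alpha f_0(x)+\ip{\lambda,F(x)}$ and the critical cone
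\[
	\mathcal C(\xb):=\{u\in\R^n\mid\nabla F(\xb)u\in T_C(F(\xb)),\ \ip{\nabla f_0(\xb),u}\leq0\}.
\]

If $C$ has a representation of size $k$, then $\R_-\times C$ is represented by a regular lift $\cL$ of size at most $k+1$. We set $\cN:=T^{-1}\cL$ for the surjective mapping
\[
	T(\sigma,u,\rho,w):=(\sigma,\ \ip{\nabla f_0(\xb),u}+\rho,\ \sigma F(\xb)+\nabla F(\xb)u+w),
\]
and we let $W$ give the weights $0,1,2,2$ to $\sigma,u,\rho,w$. The set of \emph{extended multipliers} is
\[
	\mathcal M(\xb):=\{(\gamma,\mu,\alpha,\lambda)\in\R\times\R^n\times\R\times\R^m\mid\exists Y\succeq0\colon((\gamma,\mu,\alpha,\lambda),Y)\in\cN_W^\perp\}.
\]
It is computed from $\cL$, $F(\xb)$, $\nabla F(\xb)$, and $\nabla f_0(\xb)$ by the procedure of Theorem~\ref{thm:algorithm}. It depends neither on second derivatives nor on a direction.

\begin{theorem}\label{thm:nogap}
	Let $C$ be closed and semidefinite representable, and let $\xb$ be feasible for \eqref{eq:P}. Then the following statements are equivalent.
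	\begin{enumerate}
		\item The point $\xb$ is an essential local minimizer of second order.
		\item There are no $u\in\mathcal C(\xb)\setminus\{0\}$ and $X\succeq0$ such that
		\[
			\big((1,\ u,\ \tfrac12\nabla^2f_0(\xb)(u,u),\ \tfrac12\nabla^2F(\xb)(u,u)),\ X\big)\in\cN_W.
		\]
		\item For each $u\in\mathcal C(\xb)\setminus\{0\}$, there is $(\gamma,\mu,\alpha,\lambda)\in\mathcal M(\xb)$ such that
		\begin{equation}\label{eq:SOC}
			\nabla_{xx}^2L^\alpha(\xb,\lambda)(u,u)+2\ip{\mu,u}+2\gamma>0.
		\end{equation}
	\end{enumerate}
	Moreover, each $(\gamma,\mu,\alpha,\lambda)\in\mathcal M(\xb)$ satisfies $\alpha\geq0$, $\lambda\in N_C(F(\xb))$, and $\nabla_xL^\alpha(\xb,\lambda)=0$.
\end{theorem}
\begin{proof}
	Put $K_t:=t^{-W}K(\cN)$ and $K_0:=K(\cN_W)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:regular}, $K_t\to K_0$, and $K_0$ is a closed convex cone with polar $\mathcal M(\xb)$. We have $(1,u,\rho,w)\in K_t$ if and only if
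	\begin{equation}\label{eq:membership}
		t\ip{\nabla f_0(\xb),u}+t^2\rho\leq0,\qquad F(\xb)+t\nabla F(\xb)u+t^2w\in C.
	\end{equation}
	In particular, $(1,u,\rho,w)\in K_0$ implies $u\in\mathcal C(\xb)$. Let $q(u)$ denote the quadruple in (b). Then (b) says that $q(u)\notin K_0$ for all $u\neq0$. The left-hand side of \eqref{eq:SOC} is twice the inner product of $(\gamma,\mu,\alpha,\lambda)$ and $q(u)$, so (b) and (c) are equivalent by separation.

	Suppose that (a) fails. Then there are $t_j\downarrow0$ and unit vectors $u_j\to u$ such that, for $x_j:=\xb+t_ju_j$, the point $(f_0(x_j)-f_0(\xb),F(x_j))$ has distance $o(t_j^2)$ from some $(a_j,z_j)\in\R_-\times C$. Define $\rho_j$ and $w_j$ by
	\[
		a_j=t_j\ip{\nabla f_0(\xb),u_j}+t_j^2\rho_j,\qquad z_j=F(\xb)+t_j\nabla F(\xb)u_j+t_j^2w_j.
	\]
	Then $(1,u_j,\rho_j,w_j)\in K_{t_j}$, and these points converge to $q(u)$ by Taylor's formula. Hence, $q(u)\in K_0$, and (b) fails.

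	Conversely, let $q(u)\in K_0$ for some $u\neq0$. By \eqref{eq:slices}, $q(u)$ is the limit of points $(1,u_j,\rho_j,w_j)\in K_{t_j}$ with $t_j\downarrow0$. For $x_j:=\xb+t_ju_j$, Taylor's formula and \eqref{eq:membership} give
	\[
		\max\{f_0(x_j)-f_0(\xb),\dist(F(x_j),C)\}=o(t_j^2).
	\]
	Since $\norm{x_j-\xb}/t_j\to\norm u>0$, (a) fails.

	Finally, let $d\in\R^n$, $z\in C$, and $s,\tau\geq0$, and set
	\[
		\rho:=-\ip{\nabla f_0(\xb),d}-s,\qquad w:=-\nabla F(\xb)d+\tau(z-F(\xb)).
	\]
	By convexity of $C$, $(1,td,\rho,w)\in K_t$ for small $t$, so $(1,0,\rho,w)\in K_0$. Each element of $\mathcal M(\xb)$ therefore satisfies
	\[
		\gamma-\ip{\nabla_xL^\alpha(\xb,\lambda),d}-\alpha s+\tau\ip{\lambda,z-F(\xb)}\leq0.
	\]
	As $d$, $z$, $s$, and $\tau$ are arbitrary, the last assertion follows.
\end{proof}

Describing essential minimality by the outer limit of the sets \eqref{eq:membership} is elementary and in the spirit of \cite{Io91,Pe94}. The contribution of Theorem~\ref{thm:main} is to evaluate this limit and its polar. The result extends to finite unions of closed, semidefinite representable sets, since $\xb$ is an essential local minimizer of second order for a union if and only if it is one for each member containing $F(\xb)$.

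The sufficient condition in \cite[Theorem~5.2]{BM23} has the term $\dd\delta_C(F(\xb);\lambda)(\nabla F(\xb)u)$ in place of $2\ip{\mu,u}+2\gamma$. Our term depends on the whole Jacobian $\nabla F(\xb)$ through the weight matrix, and not only on $\nabla F(\xb)u$. The next example shows that this matters.

\begin{example}\label{ex:gap}
	The closed convex set
	\[
		C:=\{z\in\R^3\mid z_1\geq0,\ z_3\geq0,\ z_2\geq z_1^{3/2}-(z_1z_3)^{1/2}\}
	\]
	consists of all $z$ for which there is $y\in\R^2$ such that
	\[
		X^1=\begin{pmatrix}1&y_1\\y_1&z_1\end{pmatrix},\qquad
		X^2=\begin{pmatrix}y_1&z_1\\z_1&z_2+y_2\end{pmatrix},\qquad
		X^3=\begin{pmatrix}z_1&y_2\\y_2&z_3\end{pmatrix}
	\]
	are positive semidefinite. Let $f_0(x):=x_2-\theta x_1^2$ with $\theta\in\R$, $F(x):=(x_1,0,x_2)$, and $\xb:=0$. Slater's condition holds at $x=(1,4)$.

	The lift $\cN$ has the matrix part $\diag(X^1,X^2,X^3,s)$ and the equations
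	\begin{gather*}
		X^1_{11}=\sigma,\qquad X^1_{12}=X^2_{11},\qquad X^1_{22}=X^2_{12}=X^3_{11}=u_1+w_1,\\
		X^2_{22}-X^3_{12}=w_2,\qquad X^3_{22}=u_2+w_3,\qquad X^3_{22}+s=w_3-\rho.
	\end{gather*}
	For $2D=\diag(0,1,\frac12,\frac32,1,2,2)$, their lowest parts are the independent equations
	\begin{gather*}
		X^1_{11}=\sigma,\qquad X^1_{12}=X^2_{11},\qquad X^1_{22}=X^2_{12}=X^3_{11}=u_1,\\
		X^2_{22}=X^3_{12},\qquad u_2=0,\qquad X^3_{22}+s=w_3-\rho.
	\end{gather*}
	This system is strictly feasible: take $\sigma=u_1=s=1$, $X^1_{12}=\frac12$, $X^3_{12}=3$, and $X^3_{22}=10$. Its only positive semidefinite solution for $(\sigma,u,\rho,w)=0$ is zero. So it is regular and equals $\cN_W$. Eliminating the matrices, we find
	\[
		(1,u,\rho,w)\in K(\cN_W)\quad\Longleftrightarrow\quad u_1\geq0,\ u_2=0,\ w_3-\rho\geq u_1^2.
	\]
	By Theorem~\ref{thm:nogap}, $\xb$ is an essential local minimizer of second order if and only if $\theta<1$.

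	On the other hand, $\nabla_xL^\alpha(\xb,\lambda)=0$ means $\lambda=(0,\lambda_2,-\alpha)$. The curves $(t,t^{3/2},0)$ and $(t,-t^{3/2},4t^2)$ lie in $C$ and are tangent to $v:=(1,0,0)$. The first one shows $\dd\delta_C(0;\lambda)(v)\leq0$ for $\lambda_2\geq0$, and the second one shows the same for $\lambda_2<0$. For the critical direction $u=(1,0)$, we obtain
	\[
		\nabla_{xx}^2L^\alpha(\xb,\lambda)(u,u)+\dd\delta_C(F(\xb);\lambda)(\nabla F(\xb)u)\leq-2\alpha\theta.
	\]
	Thus, the sufficient condition of \cite{BGYZZ23,BM23} misses the minimizer for all $\theta\in[0,1)$.
\end{example}

\section{No-gap second-order conditions in composite optimization}\label{sec:composite}

Finally, we consider the problem
\begin{equation}\label{eq:CP}\tag{CP}
	\min\{f_0(x)+g(F(x))\mid x\in\R^n\},
\end{equation}
where $f_0$ and $F$ are twice continuously differentiable and $g$ is proper, lower semicontinuous, and semidefinite representable.

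\begin{theorem}\label{thm:composite}
	Let $F(\xb)\in\dom g$, and let $\vartheta$ be defined by \eqref{eq:theta} with $x^*:=-\nabla f_0(\xb)$. If
	\[
		\nabla^2f_0(\xb)(u,u)+\vartheta(u)>0\qquad\forall u\in\R^n\setminus\{0\},
	\]
	then the objective of \eqref{eq:CP} satisfies the second-order growth condition at $\xb$. The converse holds under \eqref{eq:subregularity}, and in particular if $g$ is finite near $F(\xb)$.
\end{theorem}
\begin{proof}
	Taylor's formula for $f_0$ gives
	\[
		\dd(f_0+g\circ F)(\xb;0)(u)=\nabla^2f_0(\xb)(u,u)+\dd(g\circ F)(\xb;x^*)(u).
	\]
	Both claims now follow from Theorem~\ref{thm:chain} and the characterization of second-order growth recalled in Section~\ref{sec:prelim}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

For closed, semidefinite representable sets, the inner calmness* hypothesis in the image rule of \cite{BM23} can be replaced by a weighted estimate which always holds once the representation has been reduced. The weights are uniquely determined by that representation and the derivative to be computed. They turn second subderivatives, second-order tangent sets, and no-gap optimality conditions into semidefinite systems of essentially the original size.

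The approach has two limitations. First, the eliminated variables must enter affinely and with constant coefficients. The nonlinear image structures from \cite{BM23,BGYZZ26}, and conic complementarity constraints in particular, are not covered. Second, Theorem~\ref{thm:algorithm} presumes exact solutions of its subproblems, and our bound on the number of steps is exponential. We do not know whether polynomially many semidefinite programs suffice to find the weight matrix, although a given candidate is certified by two strict linear matrix inequalities.

\begin{thebibliography}{99}
\small
\bibitem{AGS20} X.~Allamigeon, S.~Gaubert, M.~Skomra, Tropical spectrahedra, \emph{Discrete Comput. Geom.} 63 (2020), 507--548.
\bibitem{Be21} M.~Benko, On inner calmness*, generalized calculus, and derivatives of the normal cone mapping, \emph{J. Nonsmooth Anal. Optim.} 2 (2021), arXiv:1910.13309.
\bibitem{BGYZZ23} M.~Benko, H.~Gfrerer, J.~J.~Ye, J.~Zhang, J.~Zhou, Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, \emph{SIAM J. Optim.} 33 (2023), arXiv:2203.10015.
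\bibitem{BGYZZ26} M.~Benko, H.~Gfrerer, J.~J.~Ye, J.~Zhang, J.~Zhou, Second-order optimality conditions for optimization problems with generalized equation constraints, preprint (2026), arXiv:2604.25044.
\bibitem{BM23} M.~Benko, P.~Mehlitz, Why second-order sufficient conditions are, in a way, easy -- or -- revisiting calculus for second subderivatives, \emph{J. Convex Anal.} 30 (2023).
\bibitem{BTN01} A.~Ben-Tal, A.~Nemirovski, \emph{Lectures on Modern Convex Optimization}, SIAM, Philadelphia, 2001.
\bibitem{BCS99} J.~F.~Bonnans, R.~Cominetti, A.~Shapiro, Second order optimality conditions based on parabolic second order tangent sets, \emph{SIAM J. Optim.} 9 (1999), 466--492.
\bibitem{BS00} J.~F.~Bonnans, A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.
\bibitem{BW81} J.~M.~Borwein, H.~Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.
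\bibitem{BDP15} J.~Bri\"et, D.~Dadush, S.~Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, \emph{Math. Program.} 153 (2015), 179--199.
\bibitem{DM96} L.~van den Dries, C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{FGPRT15} H.~Fawzi, J.~Gouveia, P.~A.~Parrilo, R.~Z.~Robinson, R.~R.~Thomas, Positive semidefinite rank, \emph{Math. Program.} 153 (2015), 133--177.
\bibitem{FSE18} H.~Fawzi, M.~Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 126--139.
\bibitem{FS17} H.~Fawzi, J.~Saunderson, Lieb's concavity theorem, matrix geometric means, and semidefinite optimization, \emph{Linear Algebra Appl.} 513 (2017), 240--263.
\bibitem{GN11} J.~Gouveia, T.~Netzer, Positive polynomials and projections of spectrahedra, \emph{SIAM J. Optim.} 21 (2011), 960--976.
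\bibitem{Io91} A.~D.~Ioffe, Variational analysis of a composite function: a formula for the lower second order epi-derivative, \emph{J. Math. Anal. Appl.} 160 (1991), 379--405.
\bibitem{Ke78} G.~R.~Kempf, Instability in invariant theory, \emph{Ann. of Math.} 108 (1978), 299--316.
\bibitem{MMS21} A.~Mohammadi, B.~S.~Mordukhovich, M.~E.~Sarabi, Parabolic regularity in geometric variational analysis, \emph{Trans. Amer. Math. Soc.} 374 (2021), 1711--1763.
\bibitem{NN94} Y.~Nesterov, A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, Philadelphia, 1994.
\bibitem{Pe94} J.-P.~Penot, Optimality conditions in mathematical programming and composite optimization, \emph{Math. Program.} 67 (1994), 225--245.
\bibitem{Pe98} J.-P.~Penot, Second-order conditions for optimization problems with constraints, \emph{SIAM J. Control Optim.} 37 (1998), 303--318.
\bibitem{Ro70} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.
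\bibitem{RW98} R.~T.~Rockafellar, R.~J-B~Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.
\bibitem{Sc78} A.~Schinzel, An inequality for determinants with real entries, \emph{Colloq. Math.} 38 (1978), 319--321.
\bibitem{Sh97} A.~Shapiro, First and second order analysis of nonlinear semidefinite programs, \emph{Math. Program.} 77 (1997), 301--320.
\bibitem{SWW21} S.~Sremac, H.~J.~Woerdeman, H.~Wolkowicz, Error bounds and singularity degree in semidefinite programming, \emph{SIAM J. Optim.} 31 (2021), 812--836.
\bibitem{St00} J.~F.~Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000), 1228--1248.
\bibitem{Stu96} B.~Sturmfels, \emph{Gr\"obner Bases and Convex Polytopes}, American Mathematical Society, Providence, 1996.
\bibitem{WW69} D.~W.~Walkup, R.~J-B~Wets, A Lipschitzian characterization of convex polyhedra, \emph{Proc. Amer. Math. Soc.} 23 (1969), 167--173.
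\end{thebibliography}

\end{document}
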